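# The Price of Checking In: The Optimal δ for Pairwise Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a check-in protocol, each of $n$ users joins independently with probability $\gamma$, and the server sees only the shuffled or securely aggregated reports. We determine what this autonomy costs for pairwise statistics such as Kendall's $\tau$. If the cohort has a fixed size, a constant number of users can estimate any such statistic with $(\epsilon,\delta)$-differential privacy and arbitrarily small $\delta$. Under check-in, we prove that the optimal $\delta$ for one round is $\Theta(1/(n\sqrt{\gamma n}))$. The lower bound holds for every finite $\epsilon$ and for reports of any length. In particular, Kendall's $\tau$ of real-valued data cannot be estimated with $\delta=o(n^{-3/2})$. For inner products of $d$-bit records, the bound already applies when $d\gtrsim\sqrt{\gamma n}\,(\epsilon+\log n)$.

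## 1 Introduction

Federated analytics computes statistics of data that remain on users' devices. Central differential privacy (DP) trusts the server with the raw records, while local DP avoids this trust at a large cost in accuracy. Shuffling and secure aggregation lie between the two.

Most analyses of these intermediate models let the server fix the cohort. Liew, Hasegawa and Takahashi [1], following Girgis et al. [2], instead let each user *check in* by flipping her own coin. They call the secure-aggregation version *distributed check-in*. Their main theorem bounds the Rényi DP (RDP) through a binomial average over cohort sizes. For Gaussian sums, their numerical comparison puts check-in ahead of a fixed cohort of the same mean size.

Fixed cohorts have since turned out to be universal. Bitansky, Erabelli, Garg and Ishai [3] showed that one round of shuffling or secure aggregation can realize any central mechanism. This suggests a broad extension of [1]: *if the randomizer may be redesigned freely, can check-in always be made as private as a fixed cohort?*

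We show that it cannot, even for statistics of pairs of users, and we determine the loss up to a constant factor.

### 1.1 Our contribution

Let $\mu=\gamma n$ be the expected cohort size, with $\gamma\le 1/2$. Fix $\epsilon$ and a nontrivial accuracy. The smallest $\delta$ at which one round of check-in can estimate every pairwise statistic is

$$\delta_{\rm opt}=\Theta\!\left(\frac1{n\sqrt\mu}\right).$$

This is $1/n$ times the relative standard deviation of the cohort size. It separates three protocols.

| Protocol | Optimal $\delta$ | Reference |
|---|---|---|
| Shuffled check-in, one message per user | $\Theta(1/n)$ | Section 5 |
| Distributed or multi-message check-in | $\Theta(1/(n\sqrt\mu))$ | Theorems 2 and 3 |
| Secure aggregation, fixed cohort | arbitrarily small | Theorem 1, from [3] |

The main points are as follows.

- *A lower bound from check-in alone.* We assume privacy only at the rate $\gamma$ actually used, with no collusion and no limit on communication. The bound holds for Kendall's $\tau$ with a constant independent of $\epsilon$ (Theorem 3).
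- *Short records and adaptive rounds.* For inner products of $d$-bit records and constant $\epsilon$, going below the threshold requires $\mu=\Omega(d^2/\log^2 n)$, whereas a fixed cohort needs $O(1)$ users. The bound extends to adaptive rounds when repeated check-ins are rare (Theorem 4).
- *A matching protocol.* It works for every pairwise statistic. Its $\delta$ is smaller by a factor $\sqrt\mu$ than that of publishing a few records (Theorem 2).

These results do not contradict guarantees for sums, and the threshold lies below the value $\delta=1/n$ used in the experiments of [1]. They exclude negligible $\delta$ and RDP guarantees that are independent of the domain.

### 1.2 Related work in lower bounds

The published lower bounds we know for multi-message shuffling need an additional assumption. Those of [7, 8] limit the number of messages. Those of [5, 6] require privacy to survive the loss of a constant fraction of the users. Check-in does not supply this robustness, since such a loss has probability $e^{-\Omega(\mu)}$ and can be absorbed in $\delta$. We use only the typical fluctuation of $\sqrt\mu$ users. Feldman, McMillan and Talwar [13] give privacy accounting for observable and truncated cohort sizes.

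Pairwise statistics in the local model were studied in [9, 10]. Ghazi et al. [10] characterize the non-interactive error by a factorization norm. We show that a similar factorization holds under check-in, between one user and any small block of other users.

We borrow several tools. The use of Ramsey's theorem follows Alon et al. [11], and the use of Hilbert's inequality is classical [12]. The step that replaces a random distribution by its mean, in Theorem 4, adapts the hybrid argument of Cheu and Ullman [6]. Our protocols use [3] as a black box, and their masking of collisions is in the spirit of the capped sums of Halevi et al. [4].

## 2 Problem Setup and Preliminaries

**Problem setup.** There are $n\ge2$ users holding $D=(x_1,\dots,x_n)\in\mathcal X^n$, with $\mathcal X$ finite. A *kernel* is a function $W:\mathcal X^2\to\{0,1\}$, and its pairwise statistic is

$$\overline W(D)=\frac1{n(n-1)}\sum_{i\ne j}W(x_i,x_j).$$

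We use two examples.

- On $[N]^2$, let $W_\tau((u,v),(u',v'))=\mathbf 1\{(u-u')(v-v')>0\}$. Without ties, Kendall's $\tau$ equals $2\overline W_\tau-1$.
- On $\mathbb F_2^d$, let $W_{\rm IP}(x,y)=\langle x,y\rangle \bmod 2$.

**Definition 1 (DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ by replacing one record.

**Definition 2 (Check-in protocol).** A randomizer $R$ maps $\mathcal X$ to a commutative monoid $G$ with measurable addition. Each user joins the cohort $S$ independently with probability $\gamma$. The server observes $Z=\sum_{i\in S}R(x_i)$ and outputs an estimate $\widehat W(Z)\in[0,1]$. Privacy refers to $Z$. The protocol is *$\alpha$-accurate* if $\mathbb E|\widehat W-\overline W(D)|\le\alpha$ for every $D$.

Multisets under union give shuffling with any number of messages, and abelian groups give secure aggregation. The count $K=|S|$ may be included in $Z$ or hidden. Guessing $1/2$ is $1/2$-accurate, so we assume $0<\alpha<1/2$. We write $R_a$ for the law of $R(a)$, and $R_P=\sum_aP(a)R_a$.

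**Lemma 1 (Additive randomized encodings [3]).** For every function $f(y_1,\dots,y_M)$ on finite sets and every $\xi>0$, there are a finite abelian group $A$ and randomized encoders $\mathrm{Enc}_1,\dots,\mathrm{Enc}_M$ into $A$ with the following properties. The sum $\sum_r\mathrm{Enc}_r(y_r)$ can be decoded to $f(y)$ except with probability $\xi$. Its law is within total variation distance $\xi$ of a law depending only on $f(y)$.

Further preliminaries are in Appendix A, and the proofs of our results are in Appendix B.

## 3 Distributed Check-in for Pairwise Statistics

**The protocol.** Lemma 1 needs exactly one user in each of $M$ roles, but nobody assigns roles to anonymous users. We therefore run many *instances* in parallel and let users choose their roles at random in each. An instance is *full* if every role has exactly one holder, and *collided* if some role has at least two.

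**Lemma 2 (Masking collisions).** The encoding of Lemma 1 can be extended to a larger finite group so that:

1. the aggregate of an instance shows the number of holders of each role;
2. the aggregate of a full instance is equivalent to $\sum_r\mathrm{Enc}_r(y_r)$ together with independent randomness;
3. the aggregate of a collided instance is within distance $\xi$ of a law independent of the inputs.

### 3.1 First cut: a fixed cohort

With exactly $m$ users and $m$ roles, every instance is full or collided. This gives an anonymous version of the universality theorem of [3].

**Theorem 1 (Fixed cohort).** Suppose $S$ is instead a uniformly random set of exactly $m\ge2$ users. For every kernel and all $\epsilon,\delta>0$, there is an $(\epsilon,\delta)$-DP protocol with error $O(m^{-1/2}+1/(\epsilon m))$.

### 3.2 A random cohort

Under check-in, a role can be empty without any collision, and the remaining encodings are then unprotected. We use two roles and let each cohort member take each role with probability $q$. Instances with a lone holder are then about $\mu q$ times rarer than full ones, which favors a large $q$. However, the number of full instances scales like $e^{-2qK}$, and $K$ fluctuates by $\sqrt\mu$. We take $q=\mu^{-1/2}$.

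**Theorem 2 (Check-in protocol).** For all $\alpha$ and $\epsilon>0$ there is $C$ such that, whenever $\mu\ge C$, every kernel has an $\alpha$-accurate check-in protocol over a finite abelian group that is $(\epsilon,\,C/(n\sqrt\mu))$-DP.

**Remark 1.** The protocol remains private if the server sees who checked in. It transfers to multi-message shuffling by splitting reports into additive shares [15]. It uses $e^{\Theta(\sqrt\mu)}$ instances, so it establishes the optimal $\delta$ but is not practical.

## 4 Lower Bound for Check-in

Throughout this section, $\gamma\le1/2$ and $\mu\ge1$. Given a test $\varphi(K,Z)\in[0,1]$, define

$$\Phi(a;P)=\mathbb E\big[\varphi(K,Z)\,\mathbf 1\{1\in S\}\big],$$

where $x_1=a$ and the other records are i.i.d. from $P$.

If a block of about $\sqrt\mu$ users is deleted from the cohort, the remaining users still form a typical cohort. Their aggregate must therefore already protect user 1, and adding the block back is post-processing. The next lemma expresses this as a factorization.

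**Lemma 3 (Factorization).** Consider an $(\epsilon,\delta)$-DP check-in protocol, an integer $k\ge\sqrt{6\mu}$ and a distribution $P_0$ on $\mathcal X$. There are vectors $(h_a)_{a\in\mathcal X}$ in a Hilbert space, with $\|h_a\|\le e^\epsilon$, for which the following holds. For every test $\varphi$ vanishing on $\{K<\mu-k\}$, and every mixture $P=(1-\beta)P_0+\beta B$ with $\beta\le1/k$, there is a vector $g$ with $\|g\|\le e^4\sqrt n$ and

$$0\le\Phi(a;P)-\langle h_a,g\rangle\le\eta:=e^4\delta+\gamma2^{-k}\qquad\text{for all }a. \tag{1}$$

The vectors $h_a$ do not depend on the block $B$ or on the test. Inner products of bounded vectors cannot compare two elements of a long ordered set. Hence, up to the error $\eta$, the protocol cannot notice one record moving past a block. About $k$ such moves per record reverse the whole order.

**Theorem 3 (Kendall's $\tau$).** For every $\alpha$ there is $c>0$ with the following property. For all $n,\gamma,\epsilon$ and all sufficiently large $N$, every $(\epsilon,\delta)$-DP check-in protocol that is $\alpha$-accurate for $W_\tau$ on $[N]^2$ has

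$$\delta\ge\frac c{n\sqrt\mu}.$$

Theorems 2 and 3 give the formula for $\delta_{\rm opt}$, for $\mu$ above a constant. Theorem 3 also covers real-valued records, by restriction. Its $N$ comes from Ramsey's theorem and is enormous, but short records suffice for inner products.

We state that result for $T$ rounds, as in [1]. Check-ins are independent across rounds, and each round's randomizer may depend on the earlier aggregates.

**Theorem 4 (Inner product).** There are absolute constants $c,C>0$ with the following property. Let $\Lambda=1+\log T$, and suppose that

$$\mu\ge\Lambda,\qquad n\gamma^2T(T-1)\le\tfrac1{10},\qquad d\ge C\sqrt{\mu\Lambda}\,\big(\epsilon+\log(nT)\big).$$

If a $T$-round protocol is $\frac1{10}$-accurate for $W_{\rm IP}$, and round $t$ is $(\epsilon,\delta_t)$-DP for every history, then

$$\sum_{t=1}^T\delta_t\ge\frac c{n\sqrt{\mu\Lambda}}.$$

**Remark 2.** For $T=1$ the first two conditions hold automatically. In general, the second says that it is unlikely that anyone checks in twice.

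**Remark 3.** A $(\lambda,\rho)$-RDP mechanism is $(\rho+\frac{\log(1/\delta)}{\lambda-1},\delta)$-DP for every $\delta\in(0,1)$ [14]. Taking $\delta$ to be half the threshold shows that a $\frac1{10}$-accurate one-round protocol for $W_{\rm IP}$ has $\rho\ge\Omega(d/\sqrt\mu)-O(\log n)$ at every order $\lambda\ge2$. For Kendall's $\tau$ on real-valued data, no finite $\rho$ is possible at any order.

## 5 Discussions

**One message per user.** The shuffled check-in protocol of [1] sends a single message per user. It attains $\delta=O(1/n)$ if each cohort member sends her record with probability $O(1/\mu)$ and a blank otherwise. Part (a) below shows that this is optimal for Kendall's $\tau$.

**Individual rates and identities.** The authors of [1] also suggest letting users have different rates. Part (b) shows that this does not allow negligible $\delta$, even when every user has her own randomizer and dropouts are polynomially rare.

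**Theorem 5 (Variants).** Fix $n,\epsilon,\alpha$ and $\gamma<1$, and let $N$ be sufficiently large. Consider an $(\epsilon,\delta)$-DP check-in protocol that is $\alpha$-accurate for $W_\tau$ on $[N]^2$.

(a) If it shuffles one message per user, then $\delta\ge(1-2\alpha)/(4n)$.

(b) If users may have individual randomizers and individual rates at most $\gamma$, then $\delta\ge(1-2\alpha)(1-\gamma)/(2n^2)$.

**Stronger aggregators.** The proof of Lemma 3 is unchanged if data-independent noise or dummy reports are added to $Z$, or if $Z$ is withheld whenever $K<\mu-2k$. In contrast, an aggregator escapes the lower bound if it keeps a random set of exactly $m$ reports and releases nothing when fewer arrive, because Theorem 1 then applies.

## 6 Conclusion

For pairwise statistics, check-in is strictly weaker than a fixed cohort, and the optimal $\delta$ is set by the relative fluctuation of the cohort size.

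Several questions remain open. We have not determined the dependence of $\delta_{\rm opt}$ on $\alpha$, or the smallest dimension at which the threshold applies. For individual randomizers at constant rate, our bounds leave a gap between $n^{-2}$ and $n^{-3/2}$. Finally, Theorem 4 does not cover frequent repeated participation. Some restriction is to be expected there, since two shuffle rounds with the same users already allow general secure computation [8].

## A More on Preliminaries

We use the Chernoff bounds $\Pr[K<\mu-k]\le e^{-k^2/2\mu}$ and, for a binomial variable $Y$, $\Pr[Y\ge k]\le(e\,\mathbb EY/k)^k$. The next three facts are standard.

**Lemma 4 (Splitting).** Suppose finite measures $\nu,\omega$ satisfy $\nu(E)\le H\omega(E)+\delta$ for all $E$. Then some function $\chi$ with values in $[0,1]$ satisfies $\chi\nu\le H\omega$ and $\int(1-\chi)\,d\nu\le\delta$.

*Proof.* Take $\chi=d(\nu\wedge H\omega)/d\nu$. ∎

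**Lemma 5 (Bounded vectors cannot compare).** Let $L\ge3$, and let $h_1,\dots,h_L,g_1,\dots,g_L$ have norm at most $H$. Suppose $\langle h_\ell,g_{\ell'}\rangle$ is within $\theta$ of $f$ for $\ell<\ell'$, and within $\theta$ of $f'$ for $\ell>\ell'$. Then

$$|f-f'|\le2\theta+\frac{\pi H^2}{\log L-1}.$$

*Proof.* By Hilbert's inequality, the matrix with entries $1/(\ell-\ell')$ and zero diagonal has operator norm at most $\pi$. Thus

$$\Big|\sum_{\ell\ne\ell'}\frac{\langle h_\ell,g_{\ell'}\rangle}{\ell-\ell'}\Big|\le\pi LH^2.$$

Pairing $(\ell,\ell')$ with $(\ell',\ell)$ shows that the left side is at least $(|f-f'|-2\theta)\sum_{\ell>\ell'}1/(\ell-\ell')$. The last sum is at least $L(\log L-1)$. ∎

**Lemma 6 (Transitivity).** Fix a matrix $\Gamma$ over $\mathbb F_2$. Consider the pairs $(U,V)$ of matrices with $d_0$ rows, both of full column rank, such that $U^\top V=\Gamma$. The group $\mathrm{GL}_{d_0}(\mathbb F_2)$ acts transitively on them by $(U,V)\mapsto(gU,g^{-\top}V)$.

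*Proof.* Move $U$ to $\binom I0$. Then $V=\binom\Gamma{V'}$, with $V'$ injective on $\ker\Gamma$. The stabilizer of $U$ acts by $V'\mapsto X\Gamma+YV'$, where $X$ is arbitrary and $Y$ is invertible. Given another such $V''$, choose $Y$ with $YV'=V''$ on $\ker\Gamma$. Then $V''-YV'$ vanishes on $\ker\Gamma$, so it has the form $X\Gamma$. ∎

## B Proofs

### B.1 Proof of Lemma 2

For large odd $\kappa$, there is a function $\psi:\mathbb Z_\kappa\to A$ with the following property: for every $c$ and uniform $s$, the sum $\psi(s)+\psi(c-s)$ is within distance $\xi$ of uniform. Indeed, for a random $\psi$, the $(\kappa-1)/2$ disjoint pairs $\{s,c-s\}$ give independent uniform values. Hoeffding's inequality and a union bound over $\mathbb Z_\kappa\times A$ then give the claim.

Work in $A\times\mathbb Z_\kappa^M\times\mathbb Z_{n+1}^M$. A holder of role $r$ draws a uniform $s\in\mathbb Z_\kappa$. She contributes $\mathrm{Enc}_r(y)+\psi(s)$ to $A$, $s$ to the $r$-th copy of $\mathbb Z_\kappa$, and $1$ to the $r$-th counter.

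In a full instance, every $s$ is visible and the masks can be removed. Suppose instead that two holders of one role draw $s$ and $s'$. Condition on $s+s'$ and on all other randomness. The $A$-component is then within distance $\xi$ of uniform, and the other components do not involve the inputs. ∎

### B.2 Proof of Theorem 1

Consider the central mechanism that counts the ordered pairs in the cohort with $W=1$, adds discrete Laplace noise of scale $2m/\epsilon$, and clamps to $[0,m(m-1)]$. It is symmetric and $\epsilon$-DP. After normalization it has the stated error, where $O(m^{-1/2})$ is the sampling error. Up to distance $\xi$, it is a symmetric deterministic function of the records and a uniform seed in a finite cyclic group.

Give user $i$ the input $y_i=(x_i,\sigma_i)$ with a uniform seed $\sigma_i$, and let $f$ run this mechanism with seed $\sum_i\sigma_i$. In each of $Q$ instances, every cohort member takes one of $m$ roles uniformly at random, always with the same $y_i$. Choose $Q$ so that some instance is full except with probability $1/m$.

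Every instance is full or collided, and all full instances have the same value of $f$. Given the roles, Lemmas 1 and 2 put the aggregate within distance $Q\xi$ of a post-processing of that value. Now take $\xi$ small enough. ∎

### B.3 Proof of Theorem 2

Assume $\mu\ge16$. Put $q=\mu^{-1/2}$ and $Q=\lceil C_1e^{2q\mu}/\mu\rceil\le2C_1e^{2q\mu}/\mu$, where $C_1\ge1$ is chosen below.

Apply Lemmas 1 and 2 to $f((x,\zeta),x')=W(x,x')\oplus\zeta$. Independently in each of $Q$ instances, a cohort member takes role 1 with probability $q$, takes role 2 with probability $q$, and otherwise contributes zero. A holder of role 1 draws a fresh bit $\zeta$ with mean $1/(1+e^\epsilon)$.

**Privacy.** Fix a user $i$. The probability that she is the only holder of any role in some instance is at most

$$Q\cdot2\gamma q\,(1-2\gamma q)^{n-1}\le\frac{8C_1}{n\sqrt\mu}.$$

Next fix two instances, and consider the event that both are full and contain $i$.

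- She checks in and holds a role in both with probability $4\gamma q^2$.
- Summing over her two partners, equal or distinct, contributes a factor at most $(\mu^2+\mu)q^2\le2\mu$.
- The remaining users avoid both instances with probability at most $(1-4\gamma q(1-q))^{n-3}\le e^{7-4q\mu}$.

She therefore lies in two full instances with probability at most $Q^2\cdot8\gamma e^{7-4q\mu}\le32e^7C_1^2/(n\mu)$.

The cohort and the roles are independent of the data. Condition on any outcome outside these two bad events. Every instance containing $i$ is then collided, except for at most one full instance, whose value is protected by $\epsilon$-DP randomized response. Hence the protocol is $(\epsilon,\delta)$-DP with

$$\delta\le\frac{8C_1}{n\sqrt\mu}+\frac{32e^7C_1^2}{n\mu}+(1+e^\epsilon)Q\xi.$$

**Accuracy.** The server debiases the bits of the first $m$ full instances, averages them and clamps to $[0,1]$. If there are fewer than $m$, it outputs $1/2$.

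Let $z=2/\sqrt\alpha$. By Chebyshev's inequality, $|K-\mu|\le z\sqrt\mu$ except with probability $\alpha/4$. For large $\mu$ this implies $\mu/2+1\le K\le2\mu$. Given such a $K$, the number of full instances is binomial with mean

$$QK(K-1)q^2(1-2q)^{K-2}\ge\tfrac14C_1e^{2q(\mu-K)-4q^2K}\ge\tfrac14C_1e^{-2z-8}.$$

For $C_1$ large in terms of $m$ and $\alpha$, there are at least $m$ full instances except with probability $\alpha/4$.

Given the cohort and the set of full instances, the pairs in those instances are independent uniform ordered pairs of distinct cohort members. The first $m$ are disjoint except with probability $O(m^2/\mu)$. They are therefore within distance $O(m^2/\mu)$ of independent uniform pairs from the population. The error is at most

$$\alpha/2+O_\epsilon(m^{-1/2})+O(m^2/\mu)+m\xi.$$

Choose $m$, then $C_1$, then the lower bound on $\mu$, and finally $\xi$. ∎

### B.4 Proof of Lemma 3

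Let $w(j)$ be the probability mass function of $\mathrm{Bin}(n-1,\gamma)$, and put

$$\nu_{j,a}=\gamma\,w(j)\,R_{P_0}^{*j}*R_a\qquad(0\le j<n).$$

Fix any record $a_0$. Let $\omega$ be the law of $Z$ when $x_1=a_0$ and the other records are i.i.d. from $P_0$. When $x_1=a$ instead, the law of $Z$ is at least $\sum_j\nu_{j,a}$, which is the part where user 1 checks in. Averaging the DP inequality over the other records gives

$$\sum_j\nu_{j,a}(E)\le e^\epsilon\omega(E)+\delta.$$

Take $\chi_a$ from Lemma 4 and set $h_a(j,\cdot)=d(\chi_a\nu_{j,a})/d\omega$. Then $\sum_jh_a(j,\cdot)\le e^\epsilon$. So $\|h_a\|\le e^\epsilon$ in the direct sum of $n$ copies of $L^2(\omega)$.

Now let users $2,\dots,n$ have law $P=(1-\beta)P_0+\beta B$. Among those who check in, let $N_0$ draw from $P_0$ and $N_1$ from $B$, and let $Z_1$ be the aggregate of the latter. Since $\mathbb EN_1\le\mu/k\le k/6$, we have $\Pr[N_1\ge k]\le2^{-k}$.

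The variable $N_0$ has law $\mathrm{Bin}(n-1,\gamma(1-\beta))$. Its mass function $w_\beta$ satisfies, for $j\ge\mu-2k$,

$$\frac{w_\beta(j)}{w(j)}=(1-\beta)^j\Big(1+\frac{\gamma\beta}{1-\gamma}\Big)^{n-1-j}\le\exp\Big(\frac{\beta(\mu-j)}{1-\gamma}\Big)\le e^4. \tag{2}$$

This is the step that fails for a fixed cohort. Define

$$g(j,z)=\frac{w_\beta(j)}{w(j)}\;\mathbb E\big[\varphi(1+j+N_1,\;z+Z_1)\,\mathbf 1\{N_1<k\}\;\big|\;N_0=j\big].$$

If $j<\mu-2k$ and $N_1<k$, then $1+j+N_1<\mu-k$, so $g(j,\cdot)=0$. Together with (2), this gives $0\le g\le e^4$ and $\|g\|\le e^4\sqrt n$.

Given $N_0=j$ and $1\in S$, the aggregate of user 1 and the $P_0$-users has law $R_{P_0}^{*j}*R_a$ and is independent of $(N_1,Z_1)$. Therefore

$$0\le\Phi(a;P)-\sum_j\int g(j,\cdot)\,d\nu_{j,a}\le\gamma2^{-k}.$$

In this sum, the measures $\chi_a\nu_{j,a}$ contribute $\langle h_a,g\rangle$. The measures $(1-\chi_a)\nu_{j,a}$ contribute between $0$ and $e^4\delta$. ∎

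### B.5 Proof of Theorem 3

Fix an integer $k\ge\sqrt{6\mu}$. Let $\varphi=\widehat W(Z)\mathbf 1\{K\ge\mu-k\}$, and let $F(P)=\mathbb E\varphi$ when all records are i.i.d. from $P$.

Let $s=kp+1$, with $p$ a large integer. For $z\in[N]^s$ with distinct entries, let $P_z$ be uniform on $\{(i,z_i):i\in[s]\}$. Then $\mathbb E\overline W_\tau$ is $0$ for decreasing $z$ and $1-1/s$ for increasing $z$. Accuracy gives

$$F(P_{\rm incr})-F(P_{\rm decr})\ge1-2\alpha-1/s-e^{-k^2/2\mu}. \tag{3}$$

**Reduction to order types.** Color each $s$-subset of $[N]$ by the list of values $\lfloor s^2F(P_z)\rfloor$ over its $s!$ arrangements $z$. The number of colors does not depend on $N$ or on the protocol. By Ramsey's theorem, for any $L$ and large enough $N$, there is a homogeneous set $I$ of size $s+L(p+1)$. For $z$ with distinct entries in $I$, the value $F(P_z)$ is within $s^{-2}$ of a number $f$ that depends only on the order type of $z$.

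**One move.** A *move* carries one index $i$ past an adjacent block $J$ of at most $p$ indices that are consecutive in the current order. At most $sk$ moves reverse the order.

Fix a move. Place the indices outside $J\cup\{i\}$ in $I$ in the required order, leaving $L(p+1)$ consecutive points of $I$ for $J\cup\{i\}$. Divide these points into $L$ consecutive groups. In group $\ell$, use one point as a position for $i$, giving a record $a_\ell$. Use the others as positions for $J$, giving a uniform distribution $B_\ell$ on $|J|$ records.

Put $i$ in group $\ell$ and $J$ in group $\ell'$. The cases $\ell<\ell'$ and $\ell>\ell'$ are the two order types connected by the move. The data distribution is

$$P_{\ell,\ell'}=\tfrac1s\,\mathbf 1_{a_\ell}+\big(1-\tfrac1s\big)P'_{\ell'},\qquad P'_{\ell'}=(1-\beta)P_0+\beta B_{\ell'}.$$

Here $\mathbf 1_a$ is a point mass, $P_0$ is uniform on the fixed records, and $\beta=|J|/(s-1)\le1/k$.

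Expand $F$ by the number of users holding $a_\ell$. Two or more hold it with probability at most $n^2/s^2$. If nobody holds it, or its only holder does not check in, the contribution does not depend on $\ell$. Hence

$$\big|F(P_{\ell,\ell'})-b_{\ell'}-u\,\Phi(a_\ell;P'_{\ell'})\big|\le n^2/s^2,$$

with $b_{\ell'}\in[0,1]$ and $u=\frac ns(1-\frac1s)^{n-1}\le n/s$.

By Lemma 3, $F(P_{\ell,\ell'})$ is within $n\eta/s+n^2/s^2$ of the inner product of $(1,uh_{a_\ell})$ and $(b_{\ell'},g_{\ell'})$. These vectors have norms bounded in terms of $n$ and $\epsilon$ alone. Choose $L$ so that the last term in Lemma 5 is at most $s^{-2}$. The move then changes $f$ by at most $2n\eta/s+5n^2/s^2$.

**Summing the moves.** Combining this with (3), and using $2k\mu\le k^3$, gives

$$1-2\alpha\le2e^4kn\delta+e^{-k^2/2\mu}+k^32^{-k}+8kn^2/s.$$

Take $k=\lceil C\sqrt\mu\rceil$, with $C=C(\alpha)$ so large that the two middle terms sum to at most $(1-2\alpha)/4$. Take $s$ so large that the last term is also at most $(1-2\alpha)/4$. Then $\delta\ge(1-2\alpha)/(4e^4kn)$. ∎

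### B.6 Proof of Theorem 4

Let $k=\lceil C_0\sqrt{\mu\Lambda}\rceil$ for a large absolute constant $C_0$. Let $r$ be an integer chosen below, and put $p=k(r+1)$ and $d_0=2p+1$. We will have $d\ge3d_0$, and unused coordinates are set to zero.

**Hard distributions.** Given $\Gamma\in\mathbb F_2^{k\times k}$, draw matrices $U_1,\dots,U_k,V_1,\dots,V_k$ of size $d_0\times(r+1)$ uniformly, subject to two conditions:

- $U=[U_1\cdots U_k]$ and $V=[V_1\cdots V_k]$ have full column rank;
- $U_i^\top V_j=\Gamma_{ij}\,e_1e_1^\top$ for all $i,j$.

Such matrices exist because $d_0\ge2p$. For uniform $z\in\mathbb F_2^r$, let $A_i$ be the law of $(x,x,0)$ with $x=U_i\binom1z$. Let $B_j$ be the law of $(y,0,y)$ with $y=V_j\binom1z$. The records are i.i.d. from

$$P=\frac1{2k}\sum_{i=1}^k(A_i+B_i).$$

Two $A$-records are orthogonal, as are two $B$-records. Records from $A_i$ and $B_j$ have inner product $\Gamma_{ij}$. Thus $\mathbb E\overline W_{\rm IP}$ is $0$ for the all-zero $\Gamma$ and $1/2$ for the all-one $\Gamma$.

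Let $F(P)$ be the expectation of the estimate times $\mathbf 1\{K_t\ge\mu-k\text{ for all }t\}$ when *each round uses fresh records* from $P$. Fresh and reused records can be coupled unless someone checks in twice, which has probability at most $n\gamma^2\binom T2\le1/20$. Write $F_\Gamma=\mathbb E\,F(P)$. Then

$$F_{\mathbf 1}-F_{\mathbf 0}\ge\tfrac12-\tfrac2{10}-\tfrac2{20}-Te^{-k^2/2\mu}\ge0.15. \tag{4}$$

**Flipping one entry.** Fix $(i,j)$. Let $\mathcal B$ consist of all the matrices except $U_i$ and $V_j$, and let $P_0$ be the average of the other $2k-2$ components of $P$.

Let $\bar A$ be the law of $(x,x,0)$, with $x$ uniform on the affine space

$$\{x:\ V_{j'}^\top x=\Gamma_{ij'}e_1\ \text{ for all }j'\ne j\}.$$

Define $\bar B$ symmetrically, and put $\bar P=(1-\frac1k)P_0+\frac1{2k}(\bar A+\bar B)$.

The joint law of the matrices is invariant under $\mathrm{GL}_{d_0}$. By Lemma 6, every subfamily is therefore uniform subject to its own rank and product conditions. In particular, the law of $\bar P$ does not depend on $\Gamma_{ij}$.

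It also follows that, given $\mathcal B$, the matrix $U_i$ is uniform subject to its linear constraints for $j'\ne j$ and to the rank condition on $U$. Drop the rank condition for a moment. The columns of $U_i$ are then independent. The first is uniform on the affine space above, and the others are uniform on its direction space. So the $2^r$ points $U_i\binom1z$ are pairwise independent and uniform on the affine space.

The rank condition fails with probability at most $\sum_{l<p}2^{l}/2^{d_0-p}\le1/2$. Conditioning on it therefore at most doubles a second moment. For any vectors $h_a$ of norm at most $e^\epsilon$ that are fixed given $\mathcal B$, write $h_A=\sum_aA(a)h_a$. We obtain

$$\mathbb E\big[\|h_{A_i}-h_{\bar A}\|\ \big|\ \mathcal B\big]\le2e^\epsilon2^{-r/2}. \tag{5}$$

The same bound holds for $B_j$ and $\bar B$.

**Replacing $P$ by $\bar P$.** We make this replacement one round at a time. At step $t$, the earlier rounds use $\bar P$ and the later rounds use $P$. Given $\mathcal B$, the earlier history is independent of $(U_i,V_j)$.

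Condition on $\mathcal B$ and on this history. This fixes the randomizer of round $t$ and the vectors $h_a$ of Lemma 3. Given also $(U_i,V_j)$, the rest of the execution defines a test $\varphi(K_t,Z_t)$ that vanishes for $K_t<\mu-k$. The test depends on $(U_i,V_j)$, but the vectors $h_a$ do not.

Along a line $P_\theta$ of record distributions for round $t$, symmetry among users gives

$$\frac d{d\theta}\,\mathbb E\varphi=n\sum_a\frac{dP_\theta(a)}{d\theta}\,\Phi(a;P_\theta).$$

The term in which the distinguished user is absent cancels, because the derivatives of $P_\theta$ sum to zero.

First move $A_i$ linearly to $\bar A$, and then $B_j$ to $\bar B$. Lemma 3 applies throughout with $\beta=1/k$ and $\eta_t=e^4\delta_t+\gamma2^{-k}$. By (1), the total change is at most

$$\frac n{2k}\Big(2\eta_t+e^4\sqrt n\,\big(\|h_{A_i}-h_{\bar A}\|+\|h_{B_j}-h_{\bar B}\|\big)\Big).$$

Averaging with (5) and summing over rounds gives

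$$|F_\Gamma-\mathbb E\,F(\bar P)|\le\frac nk\sum_t\big(\eta_t+2e^{4+\epsilon}\sqrt n\,2^{-r/2}\big).$$

**Summing the flips.** Since $\mathbb E\,F(\bar P)$ does not depend on $\Gamma_{ij}$, flipping that entry changes $F_\Gamma$ by at most twice this amount. Flipping all $k^2$ entries and using (4) yields

$$0.15\le2e^4kn\sum_t\delta_t+2k\mu T2^{-k}+4e^{4+\epsilon}kn^{3/2}T\,2^{-r/2}.$$

We have $k\ge C_0\Lambda$ and $\mu\le k^2$, so the second term is at most $0.05$ for large $C_0$. Since $k=O(n)$, the third term is at most $0.05$ for some $r=O(\epsilon+\log(nT))$. For this $r$, the assumption on $d$ gives $d\ge3d_0$. Hence $\sum_t\delta_t\ge1/(40e^4kn)$. ∎

### B.7 Proof of Theorem 5

**(a)** Let $E$ be a set of messages, and consider the event that some message lies in $E$. It has probability at least $\gamma R_a(E)$ on the dataset $(a,a_0,\dots,a_0)$, and at most $\mu R_{a_0}(E)$ on $(a_0,\dots,a_0)$. Thus

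$$\gamma R_a(E)\le e^\epsilon\mu R_{a_0}(E)+\delta.$$

Take $\varphi=\widehat W$. Then $\Phi(a;P)=\gamma\int g_P\,dR_a$, where $g_P(y)\in[0,1]$ is the expected estimate when user 1 sends $y$. By Lemma 4, a factorization like (1) holds in $L^2(R_{a_0})$ for *every* $P$, with error $\delta$ and norms bounded in terms of $n$ and $\epsilon$.

In Appendix B.5, an index may now pass all the others in one move, so $s$ moves suffice. That argument gives $1-2\alpha\le2n\delta+8n^2/s$. Take $s$ large.

**(b)** Let $F(z)$ be the expected estimate on the dataset $((i,z_i))_{i\in[n]}$. By Ramsey's theorem, on an arbitrarily large subset of $[N]$, it depends only on the order type of $z$, up to an arbitrarily small error.

Consider transposing two users $i,j$ that are adjacent in the order, with the other records fixed. Let $\nu_a$ be the law of the aggregate of all users except $j$ when user $i$ holds $a$. Let $\omega$ be the output law when $i$ and $j$ both hold a fixed record $a_0$. User $j$ is absent with probability at least $1-\gamma$, so

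$$(1-\gamma)\,\nu_a(E)\le e^\epsilon\omega(E)+\delta.$$

When user $j$ holds $b$, we have $F=\int g_b\,d\nu_a$ for a function $0\le g_b\le1$ that does not depend on $a$. By Lemmas 4 and 5, the transposition changes $F$ by at most $2\delta/(1-\gamma)+o(1)$ as $N\to\infty$.

Reversing the order takes $\binom n2$ transpositions. Therefore $1-2\alpha\le n^2\delta/(1-\gamma)+o(1)$. ∎
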